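\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\smp}{\mathsf{s}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\title{The Observable Content of Counterfactual Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

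\begin{document}
\maketitle

\begin{abstract}
Data cannot in general confirm counterfactual invariance, but they can refute it, and the standard refutation is a conditional independence test. In this paper we ask for all of its observable implications, in structural causal models with independent noise and under an overlap condition. We show that invariance implies a stronger conditional independence, in a replicated model computed from the observed distribution. If the graph avoids one pattern on four vertices, which we call a blind spot, this independence holds exactly when some model that fits the data is invariant. The variables may be discrete, continuous or mixed. For every graph with a blind spot the equivalence fails, and no countable list of measurable constraints can replace it. Finally, for discrete variables we classify every graph by the cost of deciding whether the data are consistent with invariance. The problem is polynomial, equivalent to graph isomorphism, or NP-complete.
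\end{abstract}

\section{Introduction}

Many requirements on a prediction say that some attribute should have made no difference to it. \textit{Counterfactual invariance} makes this precise: for each individual, the outcome would have been the same had the attribute been set to another value. It is used to formalise robustness to spurious features \citep{veitch} and, when the attribute is protected, fairness \citep{kusner}.

We see each individual under only one value of the attribute, so in practice invariance is replaced by something observable. \citet{veitch} derived a conditional independence `signature', and suggested that it is in some sense the closest proxy available. \citet{fawkes} extended it to every valid adjustment set, and showed that a model can satisfy these independences while being far from invariant. In the fairness literature the same gap has been debated as the difference between counterfactual fairness and demographic parity \citep{rosenblatt,anthis,silva}.

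The most we can ask of a signature is therefore that it be \textit{complete}: a distribution should pass exactly when some causal model that fits it is invariant. Our aim is to find out when a complete signature exists, and what it is.

We first show that the usual independence misses implications of invariance, even with only two mediators. To capture them we replicate the variables of the graph, drawing each copy from its observed conditional distribution. Invariance forces the copies of the outcome to be jointly independent of the copies of the attribute. Our main theorem is that this \textit{replicated independence} is complete whenever the graph has no \textit{blind spot}, a pattern on four vertices. The proof builds an invariant model from the observed distribution, with no parametric, smoothness or invertibility assumptions.

We then show that the graphical condition is exact. On every graph with a blind spot, a strictly positive distribution can satisfy replicated independence although every model that fits it changes the outcome of nearly every individual. A better signature would not help, because on these graphs no Borel condition picks out the distributions consistent with invariance. Finally, we determine the computational complexity of the discrete problem for every graph. Blind spots again mark the boundary: with one the problem is NP-complete, and without one it can be solved in quasipolynomial time.

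\section{Background}\label{sec:background}

\paragraph{Notation} We fix a finite directed acyclic graph $\G$. Each vertex $v$ carries a variable $X_v$ in a standard Borel space, so it may be discrete, continuous, or a whole vector of features. The attribute is $Z$ and the outcome is $Y$, and we use the same letters for their vertices. We write $\Pa(v)$, $\An(v)$ and $\De(v)$ for parents, ancestors and descendants, with $v$ included in the last two. A set is \textit{ancestral} if it contains the ancestors of its members. We put $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$.

\paragraph{Structural Causal Models} A \textit{model} on $\G$ consists of assignments
\[
X_v:=f_v(X_{\Pa(v)},N_v),
\]
with jointly measurable functions $f_v$ and independent noise variables $N_v$. A function may ignore some of its arguments. Replacing the assignment of $Z$ by a constant $z$ gives the variables $X_v(z)$ of \textit{world} $z$. A model is \textit{compatible} with a distribution $P$ if $P$ is its observational law. We always assume that $P$ factorises according to $\G$, so compatible models exist.

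\subsection{Distributions That Admit Invariance}

\begin{definition}[\citealp{veitch}]
A model is \textbf{counterfactually invariant} if $Y(z)=Y(z')$ almost surely, for all $z,z'$.
\end{definition}

\citet{fawkes} call this almost sure invariance. A predictor $f(X)$ is covered by adding it to the graph as a child of its inputs. The definition concerns the total effect of $Z$, so it is consistent with an edge $Z\to Y$, as in $X=Z+N$ and $Y=X-Z$.

\begin{definition}
A distribution $P$ \textbf{admits invariance} if some model on $\G$ that is compatible with $P$ is counterfactually invariant.
\end{definition}

The \textit{violation} of a model is the probability that $Y(Z_1)\neq Y(Z_2)$, where $Z_1,Z_2$ are drawn from the law of $Z$, independently of each other and of the noise. A distribution admits invariance exactly when it has a compatible model with violation zero (Lemma~\ref{lem:null}).

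\paragraph{Mediators and Context} Non-descendants of $Z$ are always invariant, so we take $Y$ to be a strict descendant of $Z$. The set $M$ of \textit{mediators} consists of the strict descendants of $Z$ that are ancestors of $Y$. Note that it includes $Y$. The \textit{context} $C$ consists of the parents of mediators that lie outside $M\cup\{Z\}$. These are non-descendants of $Z$. We assume \textbf{overlap} throughout:
\begin{quote}
The law of $(Z,X_C)$ has the same null sets as the product of the laws of $Z$ and of the individual variables $X_c$, $c\in C$.
\end{quote}
This holds if $C$ is empty, or if $(Z,X_C)$ has a positive density with respect to a product measure. It places no restriction on the mediators.

\section{Blind Spots in the Causal Graph}

Only part of the graph matters. The \textit{reduced graph} $\HH$ has vertex set $V=\{Z\}\cup C\cup M$, and keeps the edges of $\G$ that point into $M$. Its roots are $Z$ and the context, and its only sink is $Y$. From now on all graphical terms refer to $\HH$.

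An outcome can be invariant because one mediator compensates for a change in another. The next example shows that a missing edge can prevent this.

\begin{example}\label{ex:blind}
Take the graph $Z\to D\to B\to Y$ with the extra edge $Z\to Y$. Let $Z,D,B$ be independent bits, with $Z$ and $B$ fair and $P(D=1)=\eta$, and let $Y=Z\oplus B$. Then $Y\perp Z$. If $Z$ were a parent of $B$, the assignment $B:=Z\oplus N_B$ would make $Y$ invariant. In the given graph, every compatible model has $D(0)=D(1)=0$ with probability at least $1-2\eta$. On that event $B(0)=B(1)$, and so $Y(0)\neq Y(1)$.
\end{example}

Here $B$ lies downstream of a variable that it cannot see, and that variable reaches $Y$ by another route.

\begin{definition}
A \textbf{blind spot} consists of edges $a\to d\to b$ and $a\to c$ in $\HH$ such that $a\notin\Pa(b)$ and $c\notin\An(b)$.
\end{definition}

Transitively closed graphs have no blind spots. This includes the complete graphs used when only a causal order is known. Chains and fully connected layered networks have none either. Nor do graphs with parallel mediators $Z\to X_i\to Y$, with or without a direct edge and with any context.

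For an ancestral set $S$, let $\partial S$ be the set of vertices in $S$ that have a child outside $S$. We use the absence of blind spots through the following lemma. All proofs are in the appendix.

\begin{lemma}\label{lem:boundary}
Suppose there is no blind spot. Then $\partial\An(v)\subseteq\Pa(v)\cup\{v\}$ for every $v$. Moreover $\partial(S\cap\An(p))\subseteq\partial S$ for every ancestral set $S$ and every $p\notin S$.
\end{lemma}

\section{Counterfactual Invariance and Replicated Independence}

In this section we define the new signature and show that it is necessary on every graph. We then show that it is sufficient precisely when there is no blind spot, and end with the complexity of the discrete problem.

\subsection{Invariance Implies Replicated Independence}

The context is a valid adjustment set, so invariance implies $Y\perp Z\mid X_C$ \citep{fawkes}. It also implies more.

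\begin{example}\label{ex:gauss}
Take two parallel mediators $Z\to X_i\to Y$, with $Z$ a fair bit and $Y=X_1+X_2$. Given $Z$, let $X_1,X_2$ be independent centred normals, with variances $(1,4)$ if $Z=0$ and $(4,1)$ if $Z=1$. Then $Y\perp Z$.

Now take any compatible model, and a second individual who shares the noise of $X_1$ with the first but has fresh noise elsewhere. If the model were invariant, both outcomes would be unaffected by $z$, and so would their covariance. But this covariance is $1$ in world $0$ and $4$ in world $1$. So the distribution does not admit invariance.
\end{example}

To make this argument systematic, let $K_v$ be the conditional law under $P$ of $X_v$ given its parents in $\HH$. For a root this is its marginal law.

\begin{definition}
The \textbf{replicated model} has a copy $X_v^\alpha$ of $X_v$ for every $v\in V$ and every $\alpha\in\N^{\An(v)}$. The copies are drawn in causal order, each with fresh randomness, according to
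\[
X_v^\alpha\sim K_v\Big(\,\cdot\ \Big|\ \big(X_p^{\alpha|\An(p)}\big)_{p\in\Pa(v)}\Big).
\]
Write $\bY$, $\bZ$ and $\bC$ for all the copies of $Y$, of $Z$ and of the context variables. We say that $P$ satisfies \textbf{replicated independence} if
\begin{equation}\label{eq:R}
\bY\perp\bZ\mid\bC.\tag{R}
\end{equation}
\end{definition}

In Example~\ref{ex:gauss}, each copy of $Z$ has its own sequences of copies of $X_1$ and of $X_2$, and $Y$ is evaluated on every pair. The index structure is that of the DAG-exchangeable arrays of \citet{jung}. Copying variables in order to find constraints is the idea behind the inflation technique for hidden variable models \citep{wolfe,navascues}. In our case the law of all the copies is determined by $P$, so \eqref{eq:R} is a property of the observed distribution alone. Keeping one copy of each variable recovers $Y\perp Z\mid X_C$.

\begin{proposition}\label{prop:sound}
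On any graph, if $P$ has compatible models with arbitrarily small violation, then it satisfies \eqref{eq:R}. In particular this holds if $P$ admits invariance.
\end{proposition}

The proposition needs the noise variables to be fully independent. In Example~\ref{ex:gauss}, setting $X_1(1)=X_2(0)$ and $X_2(1)=X_1(0)$ would give invariance while keeping the mediators independent within each world.

\subsection{Without Blind Spots There Are No Other Implications}

Our main result is the converse.

\begin{theorem}\label{thm:main}
Suppose there is no blind spot. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $P$ admits invariance;
\item[(ii)] $P$ has compatible models with arbitrarily small violation;
\item[(iii)] $P$ satisfies replicated independence.
\end{enumerate}
\end{theorem}

On these graphs, then, a single conditional independence contains everything that invariance says about the data. For fixed finite state spaces, \eqref{eq:R} is a family of polynomial equations in the entries of the $K_v$, and finitely many suffice by Hilbert's basis theorem. So invariance imposes only equality constraints.

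The work lies in passing from (iii) to (i). We must choose one mechanism per vertex, which sees only the values of its parents, so that the effects of $Z$ cancel in all worlds at once. We adjoin one further individual to the replicated model, and generate this individual in stages, together with the copies that descend from its variables. At each stage we first draw the part that is visible in the copies of $Y$, and then draw the rest given that part. An entropy argument shows that the visible part can always be drawn without looking at the individual's value of $Z$. At the end we freeze the randomness used for the copies, which turns them into fixed parts of the structural functions. Lemma~\ref{lem:boundary} ensures that each function reads only the parents it is allowed to read.

Two special cases have classical counterparts. For two parallel mediators and binary $Z$, the theorem is essentially the bipartite form of the uniqueness theorem for graph limits \citep{borgs}. For totally ordered mediators, the law of $\bY$ plays the role of the adapted distribution of \citet{hooverkeisler}. The staged construction is modelled on proofs of the Aldous--Hoover theorem \citep{aldous,hoover,kallenberg}. The equivalence theorem of that theory \citep[Chapter~7]{kallenberg} relates two representations of an array by maps that may read upstream noise variables, which a structural function cannot do. Likewise, the graph-causal couplings of \citet{cheridito} may read the parents in two worlds at once, whereas a structural function sees one world only.

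\subsection{But a Blind Spot Rules Out Every Signature}

The distribution in Example~\ref{ex:blind} satisfies \eqref{eq:R}, because adding the edge $Z\to B$ does not change the replicated model. We might hope that further constraints, perhaps inequalities, would restore completeness. They cannot.

\begin{theorem}\label{thm:blind}
Suppose there is a blind spot, and let $Z$ be binary.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a strictly positive distribution on finite state spaces that satisfies \eqref{eq:R}, although $Y(0)\neq Y(1)$ with probability at least $1-\varepsilon$ in every compatible model.
\item[(b)] Let the other variables be real valued. There is no set $\mathcal B$ of distributions, Borel for the total variation metric, such that $P$ admits invariance exactly when $P\in\mathcal B$. Here $P$ ranges over the distributions that factorise according to $\G$ and satisfy overlap.
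\end{enumerate}
\end{theorem}

Any countable family of conditional independences, or of equations and inequalities between measurable functionals of $P$, defines a Borel set. So does \eqref{eq:R}. In this sense Theorems~\ref{thm:main} and~\ref{thm:blind} show that \textit{a complete signature exists if and only if there is no blind spot}.

\subsection{Discrete Models}

Fix $\G$, $Z$ and $Y$. Consider the problem of deciding whether $P$ admits invariance, when $P$ is given as a finite table of rational probabilities. The state spaces are part of the input.

\begin{theorem}\label{thm:complexity}
Every graph falls into one of three cases.
\begin{enumerate}
\item[(a)] If there is no blind spot and the mediators are totally ordered by ancestry, the problem can be solved in polynomial time.
\item[(b)] If there is no blind spot and the mediators are not totally ordered, the problem is equivalent to graph isomorphism under polynomial-time Turing reductions.
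\item[(c)] If there is a blind spot, the problem is NP-complete. Moreover, for binary $Z$ and some $\varepsilon>0$, it is NP-hard to distinguish distributions that admit invariance from those for which $Y(0)\neq Y(1)$ with probability at least $\varepsilon$ in every compatible model.
\end{enumerate}
\end{theorem}

Case (b) can be solved in quasipolynomial time by \citet{babai}. Our algorithm repeatedly merges values of a mediator that the outcome cannot tell apart, and then checks that the worlds are isomorphic. Its correctness rests on Theorem~\ref{thm:main}.

\section{Conclusion}

We have identified what observational data can say against counterfactual invariance. Without blind spots it is one conditional independence in the replicated model, and a predictor that satisfies it is invariant in some model that fits the data. With a blind spot there is no complete signature, and the discrete problem is NP-complete. Passing the test does not show that the true model is invariant, for the reasons given by \citet{fawkes}.

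Our results assume independent noise and overlap, and concern the population distribution. The hard instances in Theorem~\ref{thm:blind}(b) and Theorem~\ref{thm:complexity} contain deterministic relations between variables. We have not determined the smallest violation that is possible when \eqref{eq:R} fails, nor treated hidden confounding between mediators.

\appendix
\section{Proofs}

\subsection{Distributions That Admit Invariance}

\begin{lemma}\label{lem:null}
$P$ admits invariance if and only if some compatible model has violation zero.
\end{lemma}
\begin{proof}
An invariant model has violation zero by Fubini's theorem. Conversely, if the violation is zero, there is a value $z_0$ such that the Borel set $\{z:Y(z)=Y(z_0)\text{ a.s.}\}$ has probability one. Let the children of $Z$ treat every value outside this set as $z_0$. The resulting model is compatible and invariant.
\end{proof}

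\subsection{Blind Spots in the Causal Graph}

\begin{restate}{Lemma~\ref{lem:boundary}}
Without blind spots, $\partial\An(v)\subseteq\Pa(v)\cup\{v\}$, and $\partial(S\cap\An(p))\subseteq\partial S$ for ancestral $S$ and $p\notin S$.
\end{restate}
\begin{proof}
Let $w$ be a strict descendant of $a$ that is not a child of $a$. On a directed path from $a$ to $w$, let $b$ be the first vertex after $a$ that is not a child of $a$, and let $d$ be the vertex before it. Then $a\to d\to b$. As there is no blind spot, every child of $a$ lies in $\An(b)$, and hence in $\An(w)$.

Taking $w=v$ gives the first claim. For the second, let $a\in S\cap\An(p)$ with $a\notin\partial S$. All children of $a$ lie in $S$, so $p$ is not one of them. Taking $w=p$ shows that they all lie in $S\cap\An(p)$.
\end{proof}

\subsection{Invariance Implies Replicated Independence}

Let $\bar P$ be the law on $V$ obtained by composing the kernels $K_v$. It differs from the marginal of $P$ on $V$ only in making the roots independent, so by overlap the two laws have the same null sets. Each copy in the replicated model, together with its ancestors, is distributed as under $\bar P$. Hence the law of the replicated model does not depend on the versions chosen for the $K_v$.

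\begin{restate}{Proposition~\ref{prop:sound}}
If $P$ has compatible models with arbitrarily small violation, then it satisfies \eqref{eq:R}.
\end{restate}
\begin{proof}
Take a compatible model with violation $\delta$. Generate the replicated model by applying its functions $f_v$, $v\in M$, with an independent noise variable for each copy. Let $\bZ'$ be an independent copy of $\bZ$, and compute $\bY'$ from $\bZ'$ with the same $\bC$ and the same noise. Then $(\bY',\bC)\perp\bZ$.

Each entry of $\bY$ differs from the corresponding entry of $\bY'$ with probability $\bar\delta$, the violation computed with $X_C$ drawn from $\bar P$. This law of $X_C$ has a fixed density with respect to its law under $P$, so $\bar\delta\to0$ as $\delta\to0$.

Let $\bY_I$ be a finite set of $k$ entries. The law of $((\bY_I,\bC),\bZ)$ is within $k\bar\delta$ of a product law in total variation, and so within $2k\bar\delta$ of the product of its own two marginals. It does not depend on the model. Letting $\delta\to0$ gives $(\bY_I,\bC)\perp\bZ$ for every $I$, which implies \eqref{eq:R}.
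\end{proof}

\subsection{Without Blind Spots There Are No Other Implications}

We first need a fact about exchangeable arrays. Statements of this kind underlie the Aldous--Hoover theorem; we give a direct proof.

\begin{lemma}\label{lem:entropy}
Let $(A_i)_{i\in\N_0^k}$ be an array in a standard Borel space, whose law is unchanged when the values of any one coordinate of $i$ are permuted. Let $B_i=\pi(A_i)$ for a measurable map $\pi$. Then
\[
B_0\perp(A_i)_{i\neq0}\mid(B_i)_{i\neq0}.
\]
\end{lemma}
\begin{proof}
Let $G_i$ be the indicator that $B_i$ lies in a given measurable set. Fix $r\in\N$ and a measurable map $\phi$ with finitely many values. Let $I=\{r+1,\dots,r+n\}^k$. For $i\in I\cup\{0\}$, let $L_i$ list the values $\phi(A_j)$ for
\[
j\in\prod_{l=1}^k\{i_l,1,\dots,r\},\qquad j\neq i.
\]
All the pairs $(G_i,L_i)$ have the same law. The lists $L_i$, $i\in I$, together involve at most $(n+r)^k-n^k$ entries of the array, so their joint entropy is $O(n^{k-1})$. The chain rule for entropy gives
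\[
n^kH\big(G_0\mid(G_i)_{i\neq0}\big)\le H\big((G_i)_{i\in I}\big)\le O(n^{k-1})+n^kH(G_0\mid L_0).
\]
Divide by $n^k$ and let $n\to\infty$. Then let $r\to\infty$, while $\phi$ runs through a refining sequence of partitions that generates the Borel sets. By martingale convergence,
\[
H\big(G_0\mid(G_i)_{i\neq0}\big)\le H\big(G_0\mid(A_i)_{i\neq0}\big).
\]
The $\sigma$-field of $(B_i)_{i\ne0}$ lies between the two that appear here, so all three conditional entropies are equal. Thus $G_0\perp(A_i)_{i\neq0}\mid(B_i)_{i\neq0}$. The measurable set was arbitrary.
\end{proof}

\paragraph{The extended model} We enlarge the replicated model by allowing the index $0$. There is now a copy $X_v^\alpha$ for every $\alpha\in\N_0^{\An(v)}$ whose \textit{zero set} $\{u:\alpha_u=0\}$ is ancestral, and the copies are drawn by the same rule. If $\alpha_v=0$ then $\alpha=0$. The copies $X_v^0$ have joint law $\bar P$, and represent the further individual.

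Below, $S$ and $R$ denote ancestral sets that do not contain $Y$. Let the \textit{block} $W_S$ be the family of copies $X_v^\alpha$ with $v\notin S$ and zero set $S$. Let $T_S$ be the copies of $Y$ among them. Thus $W_\emptyset$ is the original replicated model.

A parent $X_p^{\alpha|\An(p)}$ of a copy in $W_S$ equals $X_p^0$ if $p\in S$, and lies in $W_{S\cap\An(p)}$ otherwise. We call the parents that are not themselves in $W_S$ the \textit{inputs} of the block. When there is no blind spot, Lemma~\ref{lem:boundary} gives:
\begin{equation}\label{eq:inputs}
\text{each input is some $X_p^0$ with $p\in\partial S$, or lies in some $W_R$ with $R\subsetneq S$ and $\partial R\subseteq\partial S$.}
\end{equation}
Composing the kernels $K_v$ gives the conditional law of $W_S$ as a measurable function of its inputs. Let $\rho_S$ be the resulting conditional law of $T_S$, viewed as a random measure. Let $\mathcal F_S$ be generated by all copies whose zero set is a proper subset of $S$.

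\begin{lemma}\label{lem:blocks}
For every nonempty $S$:
\begin{enumerate}
\item[(a)] $T_S\perp\mathcal F_S\mid(T_R)_{R\subsetneq S}$;
\item[(b)] $\rho_S$ is almost surely a measurable function of $T_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $m_1,\dots,m_k$ be the vertices of $S$ with no child in $S$. None is an ancestor of another, and $S=\bigcup_l\An(m_l)$. Consider the copies whose zero set is contained in $S$. This family contains the parents of its members. Call $l$ \textit{active} for $X_v^\alpha$ if $m_l\in\An(v)$ and $\alpha$ vanishes on the strict ancestors of $m_l$.

Changing $\alpha_{m_l}$ for an active $l$ leaves the zero set an ancestral subset of $S$, and does not affect which indices are active. Given a permutation of $\N_0$, apply it to $\alpha_{m_l}$ in every copy for which $l$ is active. This operation commutes with taking parents, so it preserves the law of the family.

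For $i\in\N_0^k$, let $A_i$ list the copies in the family that have $\alpha_{m_l}=i_l$ for all their active $l$. We index this list by $v$ and the remaining coordinates of $\alpha$, so the index set does not depend on $i$. Let $B_i$ list the copies of $Y$ in $A_i$. By the previous paragraph, Lemma~\ref{lem:entropy} applies.

A copy has zero set $S$ exactly when every $l$ is active and every $\alpha_{m_l}$ is zero. This happens exactly when it appears in no $A_i$ with $i\ne0$. So $(A_i)_{i\neq0}$ generates $\mathcal F_S$, and $(B_i)_{i\neq0}$ generates the same $\sigma$-field as $(T_R)_{R\subsetneq S}$. Since $T_S$ is part of $B_0$, the claim follows.

(b) The vertices with copies in $W_S$ form the set $D=\{v\notin S:S\subseteq\An(v)\}$. This set contains the descendants of its members, so the index of an input has no coordinate in $D$. Split $\N$ into infinite sets $I_1,I_2,\dots$. The copies in $W_S$ whose coordinates in $D$ all lie in $I_n$ form a network isomorphic to $W_S$, with the same inputs. These networks are disjoint for different $n$. Given the inputs, their copies of $Y$ are therefore independent samples from $\rho_S$. The law of large numbers, applied to a countable generating algebra, recovers $\rho_S$ from $T_S$.
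\end{proof}

\paragraph{Drawing through a statistic} For each standard Borel space, fix a measurable map $\smp$ such that $\smp(\mu,U)$ has law $\mu$ for every probability measure $\mu$, when $U$ is uniform on $[0,1]$. A \textit{seed} is a uniform variable $u=(u_1,u_2)$ on $[0,1]^2$.

Let a law $\mu_\theta$ and a map $g_\theta$ depend measurably on a parameter $\theta$. The conditional law $\mu_\theta(\cdot\mid g_\theta=t)$ has a version that is jointly measurable in $(\theta,t)$ \citep[Proposition~7.27]{bertsekas}. To \textit{draw from $\mu_\theta$ through $g_\theta$} with seed $u$ is to set
\[
t=\smp(\mu_\theta\circ g_\theta^{-1},u_1),\qquad x=\smp\big(\mu_\theta(\cdot\mid g_\theta=t),u_2\big).
\]
For every $\theta$, the result $x$ has law $\mu_\theta$, and $g_\theta(x)=t$ almost surely. So the statistic $g_\theta(x)$ is determined by its own law and the seed.

\begin{restate}{Theorem~\ref{thm:main}}
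Without blind spots, the following are equivalent: (i) $P$ admits invariance; (ii) $P$ has compatible models with arbitrarily small violation; (iii) $P$ satisfies \eqref{eq:R}.
\end{restate}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Proposition~\ref{prop:sound}. Assume (iii).

\medskip\noindent\textit{Step 1: generating the extended model.} Take independent seeds $U_v$ for $v\in M$, and $\xi=(\xi_S)_S$. Independently of these, draw each root $X_v^0$ from its marginal law. Go through the sets $S$ in order of size, and do the following.
\begin{itemize}
\item If $S=\An(v)$ for a mediator $v$, all inputs of $W_S$ other than $X_v^0$ are already available. So $\rho_S$ is a known function of the value of $X_v^0$. Draw $X_v^0$ from $K_v(\cdot\mid X^0_{\Pa(v)})$ through this function, with seed $U_v$.
\item Then, for every $S$, draw $W_S$ from its law given its inputs, through the projection onto $T_S$, with seed $\xi_S$.
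\end{itemize}
Finish by setting $Y^0=\smp(K_Y(\cdot\mid X^0_{\Pa(Y)}),U_{Y,1})$. Each draw uses a fresh seed and the correct conditional law, so the result has the law of the extended model.

\medskip\noindent\textit{Step 2: the draws are structural assignments.} By \eqref{eq:inputs} and induction, the block $W_S$ and its inputs are measurable functions of $X^0_{\partial S}$ and $\xi$. Let $S=\An(v)$ for a mediator $v\neq Y$. No ancestral $R\subsetneq S$ contains $v$. So the inputs other than $X_v^0$ are functions of $\xi$ and $X^0_{\partial S\setminus\{v\}}$, and $\partial S\setminus\{v\}\subseteq\Pa(v)$ by Lemma~\ref{lem:boundary}. Hence the draw has the form
\[
X_v^0=f_v^\xi(X^0_{\Pa(v)},U_v),
\]
as does the draw of $Y^0$. By construction $f_v^\xi(x,U_v)$ has law $K_v(\cdot\mid x)$ for \textit{every} $x$ and \textit{every} value of $\xi$.

\medskip\noindent\textit{Step 3: the outcome does not depend on $Z^0$.} Run Step 1 a second time, with an independent value of $Z^0$ but the same seeds and the same $X^0_C$. Mark the second run with primes. The two runs have the same law, so a functional relation that holds almost surely in one also holds in the other.

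We show by induction on $|S|$ that $\rho_S=\rho_S'$ almost surely. Since $T_S=\smp(\rho_S,\xi_{S,1})$ almost surely, this also gives $T_S=T_S'$. There are four cases.
\begin{itemize}
\item Suppose $Z\notin S$. Then $S\subseteq C$, and the inputs are the same in both runs.
\item Suppose $S=\{Z\}$. The inputs are $Z^0$ and $\bC$. The triple $(Z^0,T_S,\bC)$ has the same law as the triple formed by $Z^1$, the copies of $Y$ descending from it, and $\bC$. By \eqref{eq:R}, $\rho_S$ is almost surely a function of $\bC$, which the runs share.
\item Suppose $Z\in S$ and $S$ is not of the form $\An(v)$. All inputs are $\mathcal F_S$-measurable, so $\rho_S$ is the conditional law of $T_S$ given $\mathcal F_S$. By Lemma~\ref{lem:blocks}(a) it is almost surely a function of $(T_R)_{R\subsetneq S}$. These agree in the two runs by induction.
\item Suppose $S=\An(v)$ for a mediator $v$. By the way $X_v^0$ was drawn, $\rho_S=\smp(\kappa,U_{v,1})$ almost surely, where $\kappa$ is the conditional law of $\rho_S$ given $\mathcal F_S$. By Lemma~\ref{lem:blocks}(b), $\rho_S$ is a function of $T_S$. So by Lemma~\ref{lem:blocks}(a), $\kappa$ is almost surely a function of $(T_R)_{R\subsetneq S}$. Induction gives $\kappa=\kappa'$, and hence $\rho_S=\rho_S'$.
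\end{itemize}
For $S=V\setminus\{Y\}$, the measure $\rho_S$ is the infinite power of $K_Y(\cdot\mid X^0_{\Pa(Y)})$. This conditional law is thus the same in both runs, and so $Y^0=(Y^0)'$ almost surely.

\medskip\noindent\textit{Step 4: freezing the copies.} By Fubini's theorem, we can fix a value of $\xi$ for which $Y^0=(Y^0)'$ still holds almost surely. Define a model on $\G$ by using $f_v^\xi$ with noise $U_v$ at each mediator. At every other vertex use any assignment with the conditional law prescribed by $P$. By Step 2 this model is compatible with $P$.

In this model $Y(z)$ is computed from $z$, $X_C$ and $(U_v)_{v\in M}$ by the functions $f_v^\xi$. The variable $X_C$ is independent of these seeds, and by overlap its law is absolutely continuous with respect to that of $X_C^0$. So the violation is zero, and Lemma~\ref{lem:null} gives (i).
\end{proof}

\subsection{But a Blind Spot Rules Out Every Signature}

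Fix a blind spot $a\to d\to b$, $a\to c$. Since $c\notin\An(b)$, we have $b\neq Y$, and no directed path from $c$ to $Y$ meets $\An(b)$.

The variables below are tuples of \textit{stored} values. To \textit{send} a value along a directed path is to store it at each interior vertex, so that the last vertex can read it from a parent. In each construction $Z$ is a fair bit and the roots of $\HH$ are independent. So overlap holds, and in any compatible model the variables $X_V(z)$ have law $P(\cdot\mid Z=z)$.

\begin{restate}{Theorem~\ref{thm:blind}(a)}
For every $\varepsilon>0$, some strictly positive finite distribution satisfies \eqref{eq:R}, although $Y(0)\neq Y(1)$ with probability at least $1-\varepsilon$ in every compatible model.
\end{restate}
\begin{proof}
Work modulo an integer $m\geq2$. If $a=Z$, put $\Gamma=1$. Otherwise let $a$ store a uniform residue $\Gamma$. Let $b$ store an independent uniform residue $B$, and send it to $Y$. Send $Z$ to $c$, using the edge $Z\to c$ if $a=Z$. The vertex $c$ multiplies what it receives by $\Gamma$. If $c\neq Y$, it stores this product and sends it to $Y$. The vertex $Y$ stores only the sum of the product and $B$, as it receives them.

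To make the distribution strictly positive, add an independent \textit{error} to each stored value, apart from $Z$, $\Gamma$ and $B$ at their origins. An error is zero with probability $1-\eta$, and uniform otherwise. A vertex of $\G$ that stores nothing is set equal to an error.

Adding the edges $Z\to b$ and $a\to b$ changes neither the ancestral relations nor the replicated model. In the larger graph we may generate $B$ as $N-\Gamma Z$ with $N$ uniform, and everything else as described. Then $Y=N+\Gamma E+E'$, where $E$ and $E'$ are sums of errors. This model is invariant, so \eqref{eq:R} holds by Proposition~\ref{prop:sound}.

Now take a compatible model on the original graph. The errors can be computed from the variables, so with probability $1-O(\eta)$ those in $V$ vanish in both worlds. On this event $Y(z)=z\Gamma(z)+B(z)$, and the parents of $b$ take a value that depends only on $z$. Hence $B(z)=\beta_z(N_b)$ for fixed functions $\beta_0,\beta_1$, and $Y(0)=Y(1)$ requires
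\[
\Gamma(1)=\beta_0(N_b)-\beta_1(N_b).
\]
If $a=Z$, no parent of $b$ holds $Z$. Then $\beta_0=\beta_1$ and the equation fails. Otherwise $\Gamma(1)$ is uniform and independent of $N_b$, so the equation has probability $1/m$. Take $m$ large and $\eta$ small.
\end{proof}

\paragraph{Encoding graph colouring} Let $\Omega$ be a standard Borel space, and let $\nu$ be a law on \textit{edges} $e=(e_1,e_2)\in\Omega^2$. The \textit{defect} of a Borel colouring $\chi:\Omega\to\{1,2,3\}$ is $\nu\{e:\chi(e_1)=\chi(e_2)\}$. We build a distribution $P_\nu$ in which the two worlds play a version of the standard two-prover colouring game.

If $a=Z$, put $\Gamma=0$ and send $Z$ to $Y$ along a path starting with $Z\to c$. Otherwise let $a$ store a fair bit $\Gamma$, send it to $Y$ along a path starting with $a\to c$, and send $Z$ to both $d$ and $Y$. In either case $d$ and $Y$ can compute the \textit{side} $Z\oplus\Gamma$.

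The vertex $d$ draws $e\sim\nu$, a uniform $j\in\{1,2\}$ and a uniform row of the table below. It stores the \textit{question} $Q$ given by that row and the side.
\begin{center}
\begin{tabular}{llll}
\toprule
\multicolumn{2}{c}{Side $0$}&\multicolumn{2}{c}{Side $1$}\\
Question&Report&Question&Report\\
\midrule
half-edge $(e,j)$&$(e_j,A_j)$&point $e_j$&$(e_j,A)$\\
edge $e$&$(e,A)$&half-edge $(e,j)$&$(e,A)$\\
\bottomrule
\end{tabular}
\end{center}
A legal answer to a point is a colour. A legal answer to an edge or half-edge is an ordered pair $(A_1,A_2)$ of distinct colours. The vertex $b$ stores $Q$ and a uniform legal answer $A$, and sends both to $Y$. The outcome $Y$ consists of $\Gamma$ and the report in the table. Vertices that store nothing are constant.

\begin{lemma}\label{lem:colour}
If $\nu$ has a colouring with defect zero, then $P_\nu$ admits invariance. If a model compatible with $P_\nu$ has $Y(0)\neq Y(1)$ with probability $\delta$, then $\nu$ has a colouring with defect at most $16\delta$.
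\end{lemma}
\begin{proof}
Suppose $\chi$ has defect zero. Use $\Gamma$ as the noise at $a$ when $a\neq Z$, and use $e$, $j$ and the row as the noise at $d$. Let the noise at $b$ be a uniform permutation $\sigma$ of the colours, and let $b$ answer according to $\sigma\circ\chi$. The answer is uniform among the legal ones, and the two worlds almost surely give the same report.

Now take any compatible model. The parents of $b$ hold at most $Z$ and $Q$, and only $Q$ if $a=Z$. So $A(z)=r_z(Q(z),N_b)$ almost surely, for measurable functions $r_z$ with $r_0=r_1$ if $a=Z$. We may assume that these functions always give legal answers. The noise $N_b$ is independent of $(\Gamma(z),Q(z))$. For independent $e$, $j$ and $N_b$, we claim that each of the equations
\begin{equation}\label{eq:tests}
r_1(e_j,N_b)=r_0((e,j),N_b)_j,\qquad r_1(e,N_b)=r_0((e,j),N_b)
\end{equation}
fails with probability at most $4\delta$.

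With probability at least $1/4$, world $0$ has side $0$ and its question is a half-edge. Given this event, $(e,j,N_b)$ has the stated law. If also $Y(0)=Y(1)$, then world $1$ has side $1$ and question $e_j$, and the first equation holds. For the second equation, argue in the same way from a half-edge on side $1$. We take this half-edge in world $0$ if $a\neq Z$. If $a=Z$ we take it in world $1$ and use $r_0=r_1$.

By \eqref{eq:tests}, with probability at least $1-16\delta$ we have $r_1(e_j,N_b)=r_1(e,N_b)_j$ for both values of $j$. The two ends of $e$ then receive different colours. So for some value $n$ of $N_b$, the colouring $x\mapsto r_1(x,n)$ has defect at most $16\delta$.
\end{proof}

\begin{restate}{Theorem~\ref{thm:blind}(b)}
No set of distributions that is Borel for total variation picks out those that admit invariance.
\end{restate}
\begin{proof}
A \textit{tree} is a set $\tau$ of finite sequences of natural numbers that is closed under taking initial segments. In the product topology, the set of trees with an infinite branch is not Borel \citep[Theorem~27.1]{kechris}. We give a continuous map $\tau\mapsto P_{\nu(\tau)}$ such that $P_{\nu(\tau)}$ admits invariance exactly when $\tau$ has an infinite branch. This proves the claim, since the preimage of $\mathcal B$ would be Borel.

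Split the circle $\mathbb R/\mathbb Z$ into arcs $J_1,J_2,\dots$ of positive length, and fix an irrational $\omega$. For each finite sequence $s$, introduce Boolean unknowns $x_s$ and $y_s(t)$, $t\in\mathbb R/\mathbb Z$. Impose three conditions:
\begin{itemize}
\item $x_\emptyset$ is true;
\item $x_s$ is false if $s\notin\tau$;
\item if $x_s$ is true and $x_{sn}$ is false, then $y_s(t)\neq y_s(t+\omega)$ for almost every $t\in J_n$.
\end{itemize}

Suppose there is a solution with measurable functions $y_s$. If $x_s$ were true and every $x_{sn}$ false, then $y_s$ would be a measurable two-colouring of an irrational rotation. This is classically impossible: $y_s$ would be invariant under the ergodic rotation by $2\omega$, and so constant almost everywhere. Thus every true $x_s$ has a true successor, and $\tau$ has an infinite branch.

Conversely, given an infinite branch, make $x_s$ true exactly on the branch. If $s$ and $sn$ lie on it, let $y_s(t)$ be the parity of the least $k\geq0$ with $t+k\omega\in J_n$. Then $y_s(t)\neq y_s(t+\omega)$ for all $t\notin J_n$. Choosing the other $y_s$ to be constant gives a measurable solution.

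We now apply the usual reduction from satisfiability to three-colouring \citep{garey}. It uses a triangle with vertices called true, false and neutral, and a vertex adjacent to neutral for each unknown. For each Boolean relation it provides a finite gadget, attached to the triangle and the unknowns, which can be properly coloured exactly when the relation holds. Join $x_\emptyset$ to false. For each $s$, add one further edge, joining $x_s$ to true if $s\notin\tau$ and to neutral otherwise. For each $s$, $n$ and $t\in J_n$, attach a gadget for the third condition.

The vertex set $\Omega$ is a countable union of points, circles and arcs, and does not depend on $\tau$. The edges fall into countably many families. Each is a single edge, or is parametrised by $t$ in a circle or an arc. Give each family its uniform law, and let $\nu(\tau)$ be a mixture of these laws with fixed positive weights. A colouring with defect zero gives a measurable solution. A measurable solution gives such a colouring, by colouring each gadget as a fixed function of its unknowns. Lemma~\ref{lem:colour} now gives the required equivalence.

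Each family depends on whether $s\in\tau$ for at most one $s$. So $\nu(\tau)$ is continuous in total variation. The same holds for $P_{\nu(\tau)}$, which is its image under a fixed Markov kernel. Finally, the state spaces are fixed standard Borel spaces, and so embed in $\mathbb R$.
\end{proof}

\subsection{Discrete Models}

\begin{restate}{Theorem~\ref{thm:complexity}}
Without blind spots, deciding whether $P$ admits invariance is (a) polynomial if the mediators are totally ordered, and (b) equivalent to graph isomorphism otherwise. With a blind spot it is (c) NP-complete, and remains NP-hard with a constant gap.
\end{restate}
\begin{proof}
\textit{Twins.} Suppose there is no blind spot. By Theorem~\ref{thm:main} we must decide \eqref{eq:R}. The replicated model is unchanged if we replace $P$ by $\bar P$ and the graph by the transitive closure of $\HH$, so we do this.

Let $v\neq Y$ be $Z$ or a mediator. Let $h\neq h'$ be values of $X_{\An(v)}$ that have positive probability and differ only at $v$. Write $\Omega_h$ for the support of $\bar P(\cdot\mid h)$. Call $h$ and $h'$ \textit{twins at $v$} if there is a bijection $\theta:\Omega_{h'}\to\Omega_h$ such that:
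\begin{itemize}
\item $\theta$ preserves conditional probabilities, the value of $Y$, and the values of all non-descendants of $v$;
\item for each strict descendant $w$ of $v$, two points agree on $\An(w)$ if and only if their images do.
\end{itemize}
This asks for an isomorphism between two coloured sets that carry a bounded number of equivalence relations. Adding a vertex for each equivalence class turns it into an instance of graph isomorphism. If the mediators are totally ordered, the relations are nested. It is then an isomorphism of coloured rooted trees, which can be tested in polynomial time \citep{aho}.

\medskip\noindent\textit{Merging twins.} To merge twins at a mediator $v$, change $K_v$ by moving the probability of $h'$ to $h$. Let $\Theta$ equal $\theta$ on $\Omega_{h'}$ and the identity elsewhere. For each $w$, the coordinate $\Theta(x)_w$ depends only on $x_{\An(w)}$.

Given the strict ancestors of $w$, the law of $\Theta(X)_w$ is the new kernel at $w$, evaluated at the transformed ancestors. This is immediate unless $w$ is a strict descendant of $v$. In that case $\theta$ preserves agreement both on $\An(w)$ and on $\An(w)\setminus\{w\}$. It therefore preserves the ratio of probabilities that defines $K_w$.

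So applying $\Theta$ copy by copy maps the old replicated model to the new one. It fixes $\bZ$, $\bC$ and $\bY$, and hence merging does not affect \eqref{eq:R}. Each merge shrinks the support of $\bar P$, so after polynomially many merges no mediator has twins.

\medskip\noindent\textit{The final test.} We claim that \eqref{eq:R} now holds exactly when all values of $Z$ with positive probability are twins of one another. Suppose they are. Applying the twin maps copy by copy shows that the law of $(\bY,\bC)$ given $\bZ$ does not depend on $\bZ$, which gives \eqref{eq:R}.

Conversely, suppose \eqref{eq:R} holds. By Theorem~\ref{thm:main} the merged distribution has an invariant model. Write $X(h)$ for the variables under the intervention $X_{\An(v)}=h$. They have law $\bar P(\cdot\mid h)$, and depend only on the noise outside $\An(v)$. We prove the following statement, whose case $v=Z$ is the claim:
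\begin{equation}\label{eq:twins}
\text{if $h\neq h'$ differ only at $v$ and $Y(h)=Y(h')$ almost surely, then they are twins.}
\end{equation}
Assume by induction that \eqref{eq:twins} holds at every strict descendant $w\neq Y$ of $v$. The vectors $X(h)$ and $X(h')$ agree at $Y$ and at the non-descendants of $v$. We show that their restrictions to $\An(w)$ determine each other, taking these $w$ in causal order.

Suppose the restrictions equal $(g,g')$ with positive probability. This event is independent of the noise outside $\An(w)$, so $Y(g)=Y(g')$ almost surely. Suppose $(g,g'')$ also has positive probability. Then $g'$ and $g''$ agree on the strict ancestors of $w$, by the earlier steps, and $Y(g')=Y(g'')$ almost surely. There are no twins at $w$, so \eqref{eq:twins} forces $g'=g''$. The argument is symmetric in $h$ and $h'$.

Thus $X(h)=\theta(X(h'))$ for a bijection $\theta$ with the required properties. This proves \eqref{eq:twins}, and with it (a) and the upper bound in (b).

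\medskip\noindent\textit{Hardness in (b).} Graph isomorphism reduces to the case of two connected simple graphs with the same numbers of vertices and edges, and at least three vertices. Let $E_0,E_1$ be their incidence matrices. Each has distinct rows and distinct columns.

Let $u,v$ be mediators, neither an ancestor of the other. Let $u$ store a uniform row index $I$, and let $v$ store an independent uniform column index $J$. Send $Z$ to $u$, $v$ and $Y$, send $I$ and $J$ to $Y$, and put $Y=E_Z(I,J)$. If the graphs are isomorphic, we get an invariant model by letting $u$ and $v$ apply the isomorphism when $Z=1$.

Conversely, in a compatible model the pair $(I(0),I(1))$ is almost surely a function of $N_u$, and $(J(0),J(1))$ is almost surely a function of $N_v$. So the pairs are independent. Under invariance, $E_0(i,j)=E_1(i',j')$ whenever $(i,i')$ and $(j,j')$ lie in their supports. As rows and columns are distinct, both supports are graphs of bijections. These give an isomorphism.

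\medskip\noindent\textit{Part (c).} \citet{petrank} showed that, for some $\varepsilon_0>0$, it is NP-hard to distinguish three-colourable graphs from graphs in which every three-colouring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic. Let $\nu$ be uniform on the edges of the input graph. The table $P_\nu$ has polynomial size, and Lemma~\ref{lem:colour} gives hardness with $\varepsilon=\varepsilon_0/16$.

For membership in NP, describe the mechanism at each mediator by a distribution on maps from parent values to values \citep{balke}. Compatibility is a linear system for each mediator, with polynomially many equations. Invariance depends only on the supports of these distributions, and is preserved when the supports shrink. By Carath\'eodory's theorem, supports of polynomial size suffice. Given such supports, we check compatibility by linear programming. We check invariance by enumeration, which takes polynomial time because the graph is fixed.
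\end{proof}

\end{document}
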